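\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\NNR}{\textup{\textsc{NNReach}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Hardness of Reachability in Neural Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\noindent\textbf{Abstract:} We consider the problem of deciding whether a neural
network maps some point of one given polyhedron into another. The main theorem
of Wurm's study of this problem says that it is complete for the Existential
Theory of the Reals $\ER$ for non-linear polynomial activations, and $\ER$-hard
for activations built from polynomials, the exponential function, the Gaussian,
the arctangent or the cosine. We replace the separate arguments for these cases
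by one reduction with three lines of constraints. It works for every activation
that is three times continuously differentiable and non-linear on an interval,
including the sigmoid. The proof starts from the definition of $\ER$ and uses
only calculus and linear algebra. We also give a short direct proof of the
accompanying NP-hardness theorem, for which continuity at one point suffices.

\section{Introduction}

Before a neural network is trusted with a safety-critical task, one would like
to know that no admissible input leads to a forbidden output. If both sets are
given by linear inequalities, this is the reachability problem \NNR. For ReLU
networks it is NP-complete, by work of Katz et al.~\cite{Katz} and of S\"alzer
and Lange~\cite{SL}.

Our point of departure is the paper of Wurm~\cite{Wurm}, who examined how the
complexity depends on an activation $f$ used next to the identity. He obtains
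NP-hardness for non-linear $f$ that are continuous on an interval
\cite[Theorem~3]{Wurm}. His main theorem \cite[Theorem~4]{Wurm}, restated below
as Corollary~\ref{cor:main}, gives $\ER$-hardness for five families of
activations. Its proof moves real arithmetic into a small interval through three
primitive positive interpretations. It then extracts squaring from an arbitrary
polynomial and finds a functional equation for each of the four transcendental
families. Functional equations are also the tool of Isac et al.~\cite{Isac}, who
relate networks combining several activations to Tarski's exponential function
problem.

The work closest to ours in method is that of Miltzow and
Schmiermann~\cite{MS}. They show that addition together with a well-behaved
curved constraint is $\ER$-hard, and we take from them the idea of replacing
exact identities by Taylor approximation at a doubly exponentially small scale.
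Their results also cover implicit curves and inequalities, which we do not
treat. They assume rational first and second derivatives at a base point, pass
through intermediate problems with restricted ranges, and quote bounds from real
algebraic geometry.

In this paper we prove both of Wurm's theorems directly and under weaker
hypotheses. The main theorem rests on the following observation. A second
difference of $f$, computed by four neurons, is close to $c\cdot uv$ for small
$u,v$ and some real $c\neq0$; this gate is known from approximation theory, see
Lin, Tegmark and Rolnick~\cite{LTR}. If a quadratic system is first made
\emph{homogeneous}, then \emph{every} monomial can be replaced by the gate, and
both the constant $c$ and the scale of the variables cancel. So we need not know
$c$ exactly, define multiplication, or transfer arithmetic to an interval. There
is no distinction between activations, and no result on constraint satisfaction
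problems is used.

The only other ingredient is the classical fact that a sufficiently accurate
approximate solution of a polynomial system implies an exact one
(Lemma~\ref{lem:gap}). To leave nothing to a citation, we prove it as well.

Section~\ref{sec:prelim} fixes the problems. Section~\ref{sec:results} treats
NP-hardness and then $\ER$-hardness, and Section~\ref{sec:concl} lists some
questions. The Appendix contains the proof of Lemma~\ref{lem:gap}.

\section{Preliminaries and the Reachability Problem}\label{sec:prelim}

We use the setting of \cite{SL,Wurm}. As there, a function is called
\emph{linear} if it has the form $x\mapsto\alpha x+\beta$. All reductions are
polynomial-time many-one reductions in the Turing model. The activation
$f\colon\R\to\R$ is fixed, so a reduction may use finitely many rational
constants that depend on $f$.

\begin{definition}
An instance of \NNR$(id,f)$ consists of a layered feedforward network and two
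systems of weak linear inequalities with rational coefficients, the \emph{input}
and the \emph{output specification}. Each non-input node applies $id$ or $f$ to
a rational affine combination of the values of the previous layer. The question
is whether some real input satisfies the input specification and produces an
output satisfying the output specification.
\end{definition}

It is convenient to write constraints in place of networks.

\begin{definition}
a) An \emph{$f$-system} is a finite conjunction of weak inequalities and
equations between terms built from real variables and rational constants by
addition, multiplication by rationals, and application of $f$.

b) A function $g$ on an open interval $I$ is \emph{$f$-definable} if there is an
$f$-system $\Phi$ such that
$y=g(x)\Leftrightarrow\exists\bar z\,\Phi(x,y,\bar z)$ for all $x\in I$ and
$y\in\R$.
\end{definition}

Part b) covers the restrictions of $f$ itself, and of every function that is
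pp-definable from $f$ in the sense of \cite{Wurm}.

Solvability of $f$-systems reduces to \NNR$(id,f)$. Indeed, working from the
inside out, replace each subterm $f(s)$ by a new variable $y$. Take all
variables as inputs and the resulting linear system as input specification. For
each replaced subterm add two output nodes computing $f(s)$ and $id(y)$, and let
the output specification say that they agree.

\subsection{Basics on the Existential Theory of the Reals}

ETR is the problem of deciding whether a system of polynomial equations with
integer coefficients has a real solution, and $\ER$ is the class of problems
that reduce to it.

\begin{definition}
A \emph{basic system} consists of $n\geq12$ equations $q_1=\dots=q_n=0$ in
variables $x_1,\dots,x_n$, where each $q_j$ is a sum of at most three terms
$\pm x_ix_k$ with $0\leq i,k\leq n$ and $x_0:=1$.
\end{definition}

ETR reduces to solvability of basic systems in the usual way. Build the
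coefficients from $1$ along their binary expansions and introduce a variable for
the result of each arithmetic operation. This leaves equations of the forms
$x_i=0$, $x_i=1$, $x_i\pm x_k=x_l$ and $x_ix_k=x_l$. Then pad with unused
variables and equations $0=0$.

\begin{lemma}\label{lem:gap}
Consider a basic system and a real number $R\geq2^{8^n}$.

a) If the system is solvable, it has a solution in $[-R,R]^n$.

b) If it is not, then $\max_j|q_j(x)|>R^{-8^n}$ for all $x\in[-R,R]^n$.
\end{lemma}

\begin{proof}
See Appendix. Bounds of this kind are well known, cf.~\cite{BR,JPT}.\done
\end{proof}

\section{Hardness Results for Reachability}\label{sec:results}

We begin with NP-hardness, which \cite{Wurm} derives from a theorem of Bodirsky,
Jonsson and von Oertzen~\cite{BJO}. Using the two sides of an excluded interval
as truth values is their idea; see also \cite{JT}, where Not-All-Equal 3SAT is
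used. By working with a strip around a chord of $f$, we avoid having to produce
rational points on a graph.

\begin{theorem}\label{thm:np}
If $f$ is non-linear and continuous at some point $w$, then \NNR$(id,f)$ is
NP-hard.
\end{theorem}

\begin{proof}
There are $p<w<p'$ such that the chord of $f$ between $p$ and $p'$ misses
$(w,f(w))$. Otherwise every left difference quotient at $w$ would equal every
right one, and $f$ would be linear. Approximating this chord, we find a rational
linear function $\ell$ and a rational $\varepsilon$ such that
\[ S=\{x : |f(x)-\ell(x)|\leq\varepsilon\} \]
contains $p$ and $p'$ but not $w$. By continuity at $w$, the numbers
$u=\sup\{x\in S: x<w\}$ and $v=\inf\{x\in S: x>w\}$ satisfy $u<w<v$. Choose a
rational linear $\varphi$ with
$\varphi(0)<u<\varphi(1)<\varphi(4)<v<\varphi(5)$. Then the set
$T=\{z\in[0,5]:\varphi(z)\in S\}$ is described by an $f$-system, is contained in
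$[0,1]\cup[4,5]$, and meets both intervals.

It is NP-hard to decide whether a finite set can be coloured with two colours so
that none of a given list of triples is monochromatic \cite{Schaefer}. Take a
variable $z_i\in T$ for each element and require $4\leq z_i+z_j+z_k\leq11$ for
each triple. This holds exactly when the three values do not all lie in the same
one of the two intervals.\done
\end{proof}

In particular, the problem is NP-complete for every non-linear $f$ with finitely
many linear pieces and rational data. For membership, guess the piece used at
each node and solve the remaining system of weak and strict linear inequalities.

We turn to $\ER$-hardness. First we normalize the multiplication gate.

\begin{lemma}\label{lem:gate}
Let $g$ be three times continuously differentiable and non-linear on an open
interval $I$. There are rationals $a$, $h>0$, $\kappa$ with
$[a-h,a+h]\subseteq I$ and a real $c\geq\frac12$ such that
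\[ D(u,v):=\kappa\bigl(g(a+hu+hv)-g(a+hu)-g(a+hv)+g(a)\bigr) \]
satisfies
\begin{align}
 uv/4\leq D(u,v)&\leq uv &&\text{for } 0\leq u,v\leq\tfrac12,\label{eq:rough}\\
 |D(u,v)-cuv|&\leq t^3 &&\text{for } |u|,|v|\leq t\leq\tfrac12.\label{eq:fine}
\end{align}
\end{lemma}

\begin{proof}
Choose a rational $a\in I$ with $g''(a)\neq0$. Choose $h$ so small that
$[a-h,a+h]\subseteq I$ and $2h|g'''|\leq|g''(a)|$ on this interval. Choose
$\kappa$ such that $c:=\kappa h^2g''(a)\in[\frac12,\frac23]$. Let
$|u|,|v|\leq t\leq\frac12$. Two applications of the mean value theorem give
$D(u,v)=\kappa h^2g''(\xi)uv$ with $|\xi-a|\leq2ht$, and a third gives
$|g''(\xi)-g''(a)|\leq t|g''(a)|$. Hence $D(u,v)=(1+\theta)cuv$ with
$|\theta|\leq t$, which implies both claims.\done
\end{proof}

\begin{theorem}\label{thm:er}
If $f$, or any $f$-definable function, is three times continuously
differentiable and non-linear on an open interval, then \NNR$(id,f)$ is
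$\ER$-hard.
\end{theorem}

\begin{proof}
Call this function $g$ and take $D$ from Lemma~\ref{lem:gate}. Given a basic
system, we use variables $t_0,\dots,t_{7n},X_0,\dots,X_n$ and write $r=t_{3n}$
and $t=t_{7n}$. Let $Q_j$ arise from $q_j$ by replacing each term $\pm x_ix_k$,
including those that contain $x_0$, by $\pm D(X_i,X_k)$. The constraints are
\begin{align}
 &t_0=\tfrac12,\quad t_{i+1}=D(t_i,t_i),\quad X_0=D(r,t)
   &&(0\leq i<7n),\label{eq:scale}\\
 &|X_i|\leq t &&(1\leq i\leq n),\label{eq:box}\\
 &|Q_j|\leq48\,D(t,D(t,t)) &&(1\leq j\leq n).\label{eq:test}
\end{align}
By \eqref{eq:rough} and induction, \eqref{eq:scale} determines the $t_i$ and
$X_0$, with $0<t_{i+1}\leq t_i^2$ and $rt/4\leq X_0\leq rt$. Together with
\eqref{eq:box}, this forces every argument of $D$ into $[-\frac12,\frac12]$, so
$g$ is evaluated only on its interval. Replacing each occurrence of $g$ by its
definition therefore gives an equivalent $f$-system with $O(n)$ constraints.

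Put $R:=t/X_0$. We have $r\leq2^{-8^n}$, $t\leq r^{16^n}$ and
$1/r\leq R\leq4/r\leq1/r^2$, and thus
\[ R\geq2^{8^n}\qquad\text{and}\qquad t\leq R^{-16^n/2}. \]
Substitute $X_i=X_0x_i$. Then \eqref{eq:box} says that $x\in[-R,R]^n$, and for
such $x$ the estimate \eqref{eq:fine} gives
\begin{equation}\label{eq:error}
 |Q_j-cX_0^2\,q_j(x)|\leq3t^3 .
\end{equation}
By \eqref{eq:rough}, the right-hand side of \eqref{eq:test} lies between $3t^3$
and $48t^3$.

If the basic system is solvable, Lemma~\ref{lem:gap}\,a) provides a solution
$x\in[-R,R]^n$, and \eqref{eq:test} holds by \eqref{eq:error}. Conversely, a
solution of \eqref{eq:scale}--\eqref{eq:test} yields $x\in[-R,R]^n$ with
\[ |q_j(x)|\leq\frac{51t^3}{cX_0^2}\leq102R^2t\leq R^{3-16^n/2}\leq R^{-8^n}
   \qquad\text{for all } j, \]
so the basic system is solvable by Lemma~\ref{lem:gap}\,b).\done
\end{proof}

Wurm's main theorem is a list of special cases.

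\begin{corollary}\label{cor:main}
a) \NNR$(id,f)$ is $\ER$-hard if $f$ agrees on an interval with a non-linear
real polynomial. It is $\ER$-complete if $f$ is a non-linear polynomial with
rational, or more generally algebraic, coefficients.\footnote{Rational
coefficients are implicit in the membership argument of \cite{Wurm}. Some
restriction is necessary: for $f(x)=\alpha x^2$ with non-computable $\alpha$,
comparing $f(1)$ with a given rational is already undecidable.}

b) \NNR$(id,f)$ is $\ER$-hard for

i) every $f$ from which one can pp-define a function agreeing with $e^x$ on an
interval, and for $e^x$, $e^{-|x|}$ and ELU, which equals $\alpha(e^x-1)$ for
$x\leq0$, where $\alpha\neq0$;

ii) the Gaussian $e^{-x^2}$;

iii) $\arctan$;

iv) the cosine activation of Gallant and White, which equals
$\frac12(1+\cos(x+\frac{3\pi}2))$ on $[-\frac\pi2,\frac\pi2]$.
\end{corollary}

\begin{proof}
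Each function named is smooth and non-linear on some open interval, so
Theorem~\ref{thm:er} applies. For membership in a), describe each node by one
variable and one polynomial equation, fix each coefficient of $f$ by its minimal
polynomial and an isolating interval, and write each inequality $s\geq0$ as
$s=z^2$.\done
\end{proof}

Theorem~\ref{thm:er} applies just as well to $\tanh$, to $x/(1+e^{-x})$ and to
the sigmoid $1/(1+e^{-x})$, whose relation to ETR is the second open question of
\cite{Wurm}.

\begin{remark}
Our reduction also avoids a difficulty in the original argument. The
interpretations in \cite{Wurm} end in the domain $(0,\frac1n]$ and so call for
the condition $x>0$, whereas specifications contain only weak inequalities. In
\eqref{eq:scale} the scale $X_0$ is positive automatically.
\end{remark}

\section{Conclusion and Further Questions}\label{sec:concl}

The $\ER$-hardness results of \cite{Wurm} do not depend on algebraic properties
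of the activations involved. A point of non-zero curvature in a smooth piece is
enough, and one reduction covers all cases. We leave two questions.

\begin{description}
\item[1.)] Does Theorem~\ref{thm:er} hold with only two continuous derivatives?
Our proof needs a rate at which $g''(\xi)$ approaches $g''(a)$.
\item[2.)] Is \NNR$(id,f)$ hard for $\ER$ for every strictly convex $f$?
\end{description}

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:gap}}

The argument is an instance of the deformation method of real algebraic
geometry, cf.~\cite{JPT}. The penalty by sixth powers and its characteristic
polynomial appear in \cite[Lemma~2]{Meiburg}, where they give a lower bound for
a positive minimum, and in \cite{OpenAI}, where the growth of the function $\mu$
below serves as a test for solvability. We read off both parts of the lemma from
one inequality for $\mu$, and assume no result of these papers.

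\begin{proof}
Put $N=5^n$, $H=2^{8^n}$, $F=\sum_jq_j^2$, and for $\lambda>0$ let
\[ G(\lambda,x)=\sum_{i=1}^nx_i^6+6\lambda F(x),\qquad
   \mu(\lambda)=\min_{x\in\R^n}G(\lambda,x). \]
The minimum exists because $F\geq0$ and the sixth powers tend to infinity. The
function $\mu$ is non-decreasing and concave, hence continuous. We claim that
\begin{equation}\label{eq:growth}
 \lambda\geq1\ \text{ and }\ \mu(\lambda)\geq H
 \qquad\Longrightarrow\qquad \lambda\leq\mu(\lambda)^{N+1}.
\end{equation}

Let $\|p\|$ be the sum of the absolute values of the coefficients of a
polynomial $p$. This norm is submultiplicative, so $\|F\|\leq9n$,
$\|\partial_iF\|\leq36n$ and $\|G\|\leq55n$. Call the $N$ monomials $x^\alpha$
with $\alpha\in\{0,\dots,4\}^n$ \emph{reduced}. For each of them, start with
$G\cdot x^\alpha$, which has degree at most $4n+6$ in $x$. In each round,
replace one factor $x_i^5$ in every non-reduced monomial by
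$-\lambda\,\partial_iF$. A round lowers the $x$-degree of the affected monomials
by at least two and multiplies the norm by at most $36n$. After $2n+1$ rounds we
therefore have a combination $\sum_\beta M_{\alpha\beta}(\lambda)x^\beta$ of
reduced monomials, with $M_{\alpha\beta}\in\Z[\lambda]$. The polynomial
$P(\lambda,y)=\det(yI-M(\lambda))\in\Z[\lambda,y]$ is monic of degree $N$ in
$y$. Bounding the determinant by the product of its row sums, and using
$n\geq12$, we get
\[ \|P\|\leq\bigl(1+55n(36n)^{2n+1}\bigr)^N\leq(56n)^{(2n+2)5^n}\leq H. \]

At a minimizer $x$ of $G(\lambda,\cdot)$ we have
$x_i^5=-\lambda\,\partial_iF(x)$, so the replacements preserve values. Thus the
vector $(x^\alpha)_\alpha$, which has an entry $1$, is an eigenvector of
$M(\lambda)$ with eigenvalue $\mu(\lambda)$. Hence $P(\lambda,\mu(\lambda))=0$.

Write $P=\sum_{k=0}^dp_k(y)\lambda^k$ with $p_d\neq0$, and suppose that
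$\lambda\geq1$ and $y=\mu(\lambda)\geq H$. Then $|p_d(y)|\geq1$: either $p_d$ is
a non-zero integer, or it has degree $e\geq1$ and
$|p_d(y)|\geq y^e-(H-1)y^{e-1}$. Consequently
\[ \lambda^d\leq|p_d(y)|\lambda^d=\Bigl|\sum_{k<d}p_k(y)\lambda^k\Bigr|
   \leq Hy^N\lambda^{d-1}, \]
which proves \eqref{eq:growth}. We now distinguish two cases.

Suppose that $\mu(\lambda)<H$ for all $\lambda\geq1$. Then the minimizers lie in
$[-H,H]^n$ and satisfy $F(x)\leq H/(6\lambda)$. Letting $\lambda\to\infty$ shows
that the minimum of $F$ on this cube is $0$. So the system has a solution in
$[-R,R]^n$.

Otherwise $\mu(\lambda)\to\infty$, by monotonicity and \eqref{eq:growth}. In
this case the system has no solution, since a solution $x$ would give
$\mu\leq\sum_ix_i^6$. As $\mu(1)\leq G(1,0)\leq54n<R^7$, there is a
$\lambda\geq1$ with $\mu(\lambda)=R^7$, and $\lambda\leq R^{7(N+1)}$ by
\eqref{eq:growth}. For $x\in[-R,R]^n$ it follows that
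\[ R^7\leq G(\lambda,x)\leq nR^6+6nR^{7(N+1)}\max_jq_j(x)^2 . \]
Since $R^7-nR^6\geq6n$, we conclude that
$\max_j|q_j(x)|\geq R^{-7(N+1)/2}>R^{-8^n}$.\done
\end{proof}

\end{document}
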